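\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Not Knowing $N$ in the Game of Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish nodes share a slotted collision channel, and each minimizes its long-run average age of information plus a cost per transmission. The nodes have a common clock, observe only their own acknowledgements, and do not know their number $N$. We determine how well they can do with a learning algorithm that is itself a Nash equilibrium, whichever nodes are present. With free transmissions, the least mean age is exactly $(N-1)(N+4)/12$, against $(N-1)/2$ for a central scheduler. One anonymous algorithm attains this age for every $N\ge2$, is an equilibrium for all transmission costs, and converges in polynomially many slots. For bounded costs it is optimal up to an additive $O(N)$. For a common transmission cost $c$ proportional to $N$, there is a sharp threshold. The price of stability grows linearly in $N$ if $c/N$ tends to a limit below $3/2$, and converges to a finite constant if the limit is above $3/2$. We identify the leading constant on both sides.
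\end{abstract}

\section{Introduction}
Suppose that many small devices report their status to one monitor over a shared channel. Each wants a low age of information (AoI) \cite{kaul}, the time elapsed since its last delivered update, and each spends energy when it transmits. There is no scheduler, and a device knows only whether its own packets got through. In particular, it does not know how many competitors it has. How fresh can selfish devices keep the monitor?

Saurav and Vaze \cite{sv,svj} introduced this problem. They gave a local rule for updating transmission probabilities that does not use the number of nodes $N$, and identified its limit as the Nash equilibrium (NE) of a game with a \emph{virtual} utility. Two questions remain. First, the virtual utility is derived from the rule, so a node that cares about its actual age and energy may prefer another rule. Second, the resulting age is exponential in $N$, and it is unclear how much of this loss is unavoidable.

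We address both questions by asking that the algorithm itself be a NE for the actual costs, for every set of nodes that may be present. This is a \emph{learning equilibrium} in the sense of Brafman and Tennenholtz \cite{bt}, with the population as the unknown parameter. Socially optimal approximate learning equilibria exist in resource selection games with a known set of players \cite{amt}.

Earlier work obtains age linear in $N$ when nodes are obedient \cite{chen,sata}. For selfish nodes, Badia \cite{badia} studies the static game in which each node picks an ALOHA probability, and Tyagi et al.\ \cite{tyagi} show that serving the oldest source is an equilibrium of a repeated game when collision slots are at least as long as successful ones. These games have a fixed population. With an unknown population, a node can pose as several nodes, which is the Sybil attack \cite{douceur}. Afek et al.\ \cite{afek} use it to rule out equilibria for several distributed tasks when the network size is unknown. Closest to our lower bound, Mazorra and Della Penna \cite{mdp} show that a symmetric Sybil-proof mechanism can give each of $N$ agents only a fraction $2^{1-N}$ of a divisible reward. This suggests that exponential age might be necessary.

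Our \textbf{main result} is that the true growth is quadratic. With free transmissions, the least mean age of a learning equilibrium is exactly
\begin{equation}\label{eq:Gamma}
\Gamma(N)=\sum_{M=2}^{N}\frac{M+1}{6}=\frac{(N-1)(N+4)}{12}.
\end{equation}
The lower bound allows node identities and unlimited memory, and weakens by only $O(N)$ for bounded costs. The matching algorithm is anonymous, and is an equilibrium for arbitrary private costs. We also show that expensive transmissions help. If all nodes have cost $c$ and $c/N\to\gamma<\infty$, the best equilibrium is within a constant factor of the social optimum if and only if $\gamma>3/2$.

There are two technical ingredients. The first is a sharp sample-path bound on the age that a node saves by holding $k$ identities. The second is a protocol under which a deviating node can do essentially nothing except choose how many identities to hold. The protocol then cancels the saving with rare blackouts. Age accumulates quadratically during a blackout, so blackouts can add any constant to everyone's average age while using a vanishing fraction of the slots.

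Several ideas are borrowed. Chaining Sybil constraints over population sizes, and worsening the outcome as identities are added, appear in \cite{mdp}. Statistical review followed by punishment is due to Radner \cite{radner}. Phan et al.\ \cite{phan} apply it with acknowledgement feedback, for known $N$ and constant-probability deviations. Signalling through collisions is used in multiplayer bandits \cite{bp}, and the costly collisions behind our threshold are a form of proof of work \cite{dn}.

\section{System Model}
Potential nodes are indexed by $\ell\in\mathbb N$, and node $\ell$ pays $c_\ell\ge0$ per transmission. A finite nonempty set $S$ of nodes, the \emph{population}, is present, and $N=|S|$. Slots $t=1,2,\dots$ are numbered by a common clock. Let $x_\ell(t)=1$ if node $\ell$ sends a fresh packet in slot $t$, and $x_\ell(t)=0$ otherwise. A transmission succeeds if and only if it is the only one in its slot. The age $\Delta_\ell(t)$ is $0$ if node $\ell$ succeeds in slot $t$, and $\Delta_\ell(t-1)+1$ otherwise, with $\Delta_\ell(0)=0$.

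A transmitting node learns whether it succeeded, and there is no other feedback. A \emph{strategy} chooses each action from the slot number, private randomness, and the node's own past actions and feedback. A \emph{protocol} $\sigma$ assigns to each $\ell\in\mathbb N$ a strategy $\sigma_\ell$ that does not depend on $S$. It is \emph{anonymous} if $\sigma_\ell$ is determined by $c_\ell$. The average age, transmission rate and cost over $T$ slots are
\[
A^T_\ell=\frac1T\sum_{t\le T}\E\Delta_\ell(t),\qquad
R^T_\ell=\frac1T\sum_{t\le T}\E x_\ell(t),
\]
and $J^T_\ell(\sigma;S)=A^T_\ell+c_\ell R^T_\ell$.

\begin{definition}\label{def:le}
A protocol $\sigma$ is a \emph{learning equilibrium} if, for every population $S$, every $\ell\in S$ and every strategy $\tau$,
\[
\limsup_{T\to\infty}\big[J^T_\ell(\sigma;S)-J^T_\ell(\tau,\sigma_{-\ell};S)\big]\le0 .
\]
\end{definition}

When the averages converge, this is the usual NE condition for long-run average cost, imposed in each population.

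If all costs equal $c$, let $V_c(N)$ be the infimum of $\liminf_T\frac1N\sum_{\ell\in S}J_\ell^T(\sigma;S)$ over learning equilibria $\sigma$ and populations $S$ of size $N$. Here $\sigma$ may be tuned to $(c,N)$, but must be an equilibrium in all populations. The \emph{price of stability} $PoS$ is $V_c(N)$ divided by the least mean cost of a central scheduler. The latter is at least $(N-1)/2$, since no two nodes succeed in the same slot, and at most $(N-1)/2+c/N$, by round robin. Throughout, $[M]=\{1,\dots,M\}$.

\section{The Learning Algorithm}
The algorithm counts the identities on the channel and then carries out a plan for that count.

\begin{definition}
A \emph{schedule} for $M$ labels is a finite sequence of subsets of $[M]$ that includes every singleton. It is repeated periodically. In a slot with set $W$, the \emph{holder} of $D\subseteq[M]$ transmits if $W\cap D\ne\emptyset$, and succeeds if $\emptyset\ne W\subseteq D$. A \emph{plan} $\Pi_M$ is a distribution over finitely many schedules, together with a number $B_M\ge0$. Its \emph{size} is the largest of $M$, $B_M$, the number of schedules, and their lengths.
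\end{definition}

For $D\ne\emptyset$, let $A_M(D)$ and $R_M(D)$ be the holder's steady-state average age and transmission rate, averaged over the plan. We use only plans in which these are the same for all singletons $D$, and write $A_M$ and $R_M$ for the common values.

All nodes use the same plans $\Pi_2,\Pi_3,\dots$. For $M=1$, node $\ell$ uses $B_1=0$ and the schedule $(\{1\},\emptyset,\dots,\emptyset)$ whose length $d$ minimizes $(d-1)/2+c_\ell/d$. Note that $d\le c_\ell+2$.

For $n\ge2$, let $j_n\in[n]$ be the least positive integer that bounds the cardinality of all sets in plans of size at most $n$. Put
\[
\eps=n^{-4},\qquad L=L_n=n^{8j_n+20},\qquad P=n\sqrt L .
\]
For $n=2,3,\dots$ in turn, the algorithm runs $n\lceil L_{n+1}/L_n\rceil$ \emph{epochs of level $n$}. A node begins each epoch unflagged, discards all earlier observations, and goes through three phases.

\emph{Phase 1 (roll call, $2n^{10}$ slots).} Draw a name $\nu\in[n^5]$ uniformly. Index each half of the phase by the pairs $(a,b)\in[n^5]^2$.
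\begin{itemize}
\item In the first half, transmit iff $\nu\in\{a,b\}$. Let $\Lambda$ consist of $\nu$ and all $b$ for which the transmission in slot $(\nu,b)$ failed.
\item In the second half, transmit iff $a=\nu$ or $b\in\Lambda$. Become flagged if the transmission in some slot $(\nu,b)$ with $b\notin\Lambda$ fails.
\end{itemize}
Set $M=|\Lambda|$, and take as label $h$ the rank of $\nu$ in $\Lambda$. Become flagged also if $\Pi_M$ has size greater than $n$.

\emph{Phase 2 (updates, $L$ slots).} A flagged node transmits with probability $1/n$ in each slot. An unflagged node lays out $\Pi_M$ as follows. The schedules are taken in a fixed order, and one with probability $\alpha$ and length $Q$ is played $\lfloor\alpha L/Q\rfloor$ times. The fewer than $n^2$ remaining slots repeat the first schedule. In a slot with set $W$, the node transmits with probability $p_h(W)$, where
\[
p_i(W)=1-\eps\ \text{ if } i\in W,\qquad p_i(W)=\eps\ \text{ otherwise}.
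\]
Let $L_W$ be the number of slots with set $W$, and $Y_W$ the number of the node's successes in them. At the end of the phase, the node becomes flagged unless, for every $W$,
\begin{equation}\label{eq:test}
\Big|Y_W-L_W\,p_h(W)\!\!\prod_{i\in[M]\setminus\{h\}}\!\!(1-p_i(W))\Big|\le P .
\end{equation}

\emph{Phase 3 (blackout, $2P$ slots).} Transmit in the first $m$ slots, where $m=P$ if flagged and $m=\lfloor\sqrt{2B_ML}\rfloor\le P$ otherwise. Transmit with probability $1/n$ in each remaining slot.

All random choices use fresh independent coins. The ordinary blackout adds about $B_M$ to every node's average age, and a flag adds about $n^2/2$.

The three main results are as follows.

\begin{theorem}\label{thm:lower}
For every learning equilibrium, and every population $S$ of $N$ nodes with mean transmission cost $\bar c$,
\[
\liminf_{T\to\infty}\frac1N\sum_{\ell\in S}A^T_\ell\ \ge\ \frac{(N-1)(N+4)}{12}-N\bar c .
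\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There are plans $\Pi_2,\Pi_3,\dots$, independent of the costs, for which the algorithm is an anonymous learning equilibrium for all costs $(c_\ell)$. In every population of size $N\ge2$, every node has
\[
A^T_\ell\to\frac{(N-1)(N+4)}{12},\qquad R^T_\ell\to\frac1N .
\]
A lone node attains its optimal cost. Once $T$ exceeds a fixed polynomial in $N$, $c_\ell$ and $1/\delta$, both averages are within $\delta$ of their limits, and no deviation lowers $J^T_\ell$ by more than $\delta$.
\end{theorem}

Thus $V_0(N)=\Gamma(N)$ for every $N$, and $V_c(N)\sim N^2/12$ whenever $c=o(N)$. To describe larger costs, fix $\gamma\ge0$ and define, for $k\ge2$ and $u,\rho,q\in[0,1]$,
\begin{gather*}
\beta_k=\frac{k-1}{2(k+1)},\qquad \phi_k(q)=1-q-(1-q)^k,\\
G_k(u,\rho,q)=u(2-\rho)\beta_k-\gamma(1-\rho)\phi_k(q).
\end{gather*}
Here $\rho$ represents the fraction of successful slots, and $q$ the fraction of identities that transmit in the other slots. The quantity $NG_k$ is the net gain from holding $k$ of $uN$ identities. Let
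\[
\lambda(u)=\min_{\rho,q}\ \sup_{k\ge2}\frac{G_k(u,\rho,q)}{k-1},\qquad
\Phi(\gamma)=\int_0^1\lambda(u)\,du .
\]
For $\gamma>3/2$, let $\Psi(\gamma)$ be the infimum of $\frac1{2\rho}+\gamma(1-\rho)q$ over $0<\rho<1$ and $0<q\le1/3$ with
\begin{equation}\label{eq:feas}
2-\rho\le6\gamma(1-\rho)q(1-q).
\end{equation}

\begin{theorem}\label{thm:phase}
Let all nodes have cost $c$, and let $N\to\infty$ with $c/N\to\gamma\in[0,\infty)$. Then $V_c(N)/N^2\to\Phi(\gamma)$. Moreover:
\begin{enumerate}
\item If $\gamma<3/2$, then $\Phi(\gamma)>0$ and $PoS\sim2\Phi(\gamma)N$.
\item If $\gamma=3/2$, then $PoS\to\infty$ and $PoS=o(N)$.
\item If $\gamma>3/2$, then $PoS\to2\Psi(\gamma)<\infty$.
\end{enumerate}
Also, $2\Psi(\gamma)\to4/3$ as $\gamma\to\infty$.
\end{theorem}

The rest of this section gives the steps of the proofs. The details are in the appendices.

\subsection{The Gain from Impersonation}
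A node can run the strategies of $k$ nodes at once, and its age is then at most the least of their ages. The following lemma, proved in Appendix~\ref{app:gain}, shows that no pattern of transmissions makes the saving small.

\begin{lemma}\label{lem:gain}
Fix any transmissions of $M$ nodes over $T$ slots, with $Y$ successful slots and total age $\Sigma=\sum_{i,t}\Delta_i(t)$. Let $D$ be a uniformly random set of $k$ nodes, $2\le k\le M$, and let $\ell$ be uniform in $D$. Then
\begin{multline*}
\sum_{t\le T}\E\Big[\Delta_\ell(t)-\min_{i\in D}\Delta_i(t)\Big]\\
\ge\big(2T-Y-2\sqrt{2\Sigma}\big)(M+1)\beta_k .
\end{multline*}
\end{lemma}

In equilibrium, this saving must be offset by extra transmissions or by a higher cost in the larger population. Fix a learning equilibrium $\sigma$ and a population $S$. For $M\le N$, let $J_M^T$ be the mean of $J^T_\ell(\sigma;U)$ over all $M$-subsets $U\subseteq S$ and all $\ell\in U$. Appendix~\ref{app:chain} proves the following.

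\begin{lemma}\label{lem:chain}
Any sequence of horizons $T\to\infty$ along which $J^T_N$ is bounded has a subsequence along which each $J_M^T$ has a finite limit $J_M$, and
\begin{equation}\label{eq:step2}
J_M-J_{M-1}\ge\frac{M+1}{6}-\bar c\qquad(2\le M\le N).
\end{equation}
If all costs equal $c$, there are also $\rho_M\in(0,1]$ and $q_M\in[0,1]$ such that, for $2\le k\le M\le N$,
\begin{align}
J_M-J_{M-k+1}&\ge(2-\rho_M)(M+1)\beta_k\nonumber\\
&\quad-c(1-\rho_M)\phi_k(q_M)-ck^2/M,\label{eq:stepk}\\
J_M&\ge\frac{M}{2\rho_M}-\frac12+c(1-\rho_M)q_M.\label{eq:direct}
\end{align}
\end{lemma}

To deduce Theorem~\ref{thm:lower}, assume that its left side is finite and choose horizons that attain it. Summing \eqref{eq:step2} and using $J_1\ge0$ gives $J_N\ge\Gamma(N)-(N-1)\bar c$. Transmissions account for at most $\bar c$ of $J_N$, which proves the theorem.

\subsection{Convergence of the Learning Algorithm}
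For a population of size $N$ and a node $\ell$ in it, put
\begin{align*}
v&=B_N+A_N+c_\ell R_N,\\
n_0&=1+\max\{12,\ c_\ell,\ \text{size of }\Pi_N\}.
\end{align*}
For $N\ge2$, we need the plans to make extra identities unprofitable:
\begin{multline}\label{eq:sp}
v\le B_M+A_M(D)+c_\ell R_M(D)\\
\text{for all }M\ge N,\ D\subseteq[M],\ |D|=M-N+1 .
\end{multline}
This condition turns out to exclude every profitable deviation. The next two statements are proved in Appendices~\ref{app:epoch} and~\ref{app:impl}, and their implied constants are absolute.

\begin{lemma}\label{lem:epoch}
Consider an epoch of level $n\ge n_0$.
\begin{enumerate}
\item If all nodes always follow the algorithm, the expected total age of $\ell$ in the epoch is at most $(B_N+A_N+O(1/n))L$. Its expected number of transmissions is $(R_N+O(n^{-2}))L$.
\item Suppose that $N\ge2$, that \eqref{eq:sp} holds, and that the other nodes follow the algorithm. For every strategy of $\ell$ and every earlier history, its expected total cost in the epoch is at least $(v-O(1/n))L$.
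\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:impl}
Let $\sigma$ be the algorithm, and suppose that $N=1$ or that \eqref{eq:sp} holds. Then $A_\ell^T\to B_N+A_N$, $R_\ell^T\to R_N$, and
\[
\sup_\tau\big[J^T_\ell(\sigma;S)-J^T_\ell(\tau,\sigma_{-\ell};S)\big]\to0 .
\]
If every set in every plan has at most one element, all three errors are $O(n_0T^{-1/30}+n_0^{60}/T)$.
\end{proposition}

\subsection{Choice of Plans}
For Theorem~\ref{thm:upper}, the plan $\Pi_M$ mixes at most $M^2$ round-robin orders and has $B_M=(M-1)(M-2)/12$. Appendix~\ref{app:upper} verifies \eqref{eq:sp}.

For Theorem~\ref{thm:phase}, we make each identity spend energy. The \emph{block plan} with parameters $(M,Q,j)$, where $Q\ge M\ge j\ge0$ and $j\ne1$, picks a uniform order of $[M]$ and an independent uniform $j$-subset $W$. Its schedule lists the $M$ singletons in that order, followed by $Q-M$ copies of $W$. Write $F_{M,k}=A_M(D)+cR_M(D)$ for $|D|=k$.

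\begin{lemma}\label{lem:block}
For a block plan, put $\rho=M/Q$ and $q=j/M$. Let $\pi_k=\binom kj/\binom Mj$ if $j\ge2$, and $\pi_k=0$ if $j=0$. Then, for $2\le k\le M$,
\begin{align*}
F_{M,1}&=\frac{Q-1}2+\frac cQ+c(1-\rho)q,\\
F_{M,1}-F_{M,k}&\le(2-\rho)(M+1)\beta_k-c(1-\rho)\phi_k(q)\\
&\quad-\frac{c(k-1)}{Q}+\frac{\pi_kQ}{2}.
\end{align*}
\end{lemma}

Block plans therefore match the main terms of \eqref{eq:stepk} and \eqref{eq:direct} for all $k$ at once. Lemma~\ref{lem:block} is proved in Appendix~\ref{app:block}, and Theorem~\ref{thm:phase} in Appendix~\ref{app:phase}. The threshold arises from two competing deviations. As $\rho\to0$, deterring two identities requires $N\le3cq(1-q)$, while deterring many requires $N\le c(1-q)$. The best compromise is $q=1/3$, which gives $c=3N/2$.

\begin{remark}
The quadratic age needs both selfishness and ignorance of $N$. Obedient nodes can use round-robin plans with all $B_M=0$. Selfish nodes that know $N\ge2$ can use $B_N=0$ and large $B_M$ for $M>N$. In both cases the age is $(N-1)/2$. Approximate knowledge does not suffice, because \eqref{eq:step2} uses the equilibrium condition only at size $M-1$. With bounded costs, requiring equilibrium just for sizes between $(1-\delta)N$ and $N$, for a fixed $\delta>0$, already forces age $\Omega(\delta N^2)$ for large $N$.
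\end{remark}

\section{Numerical Results}
We evaluate the formulas above; no simulation is involved. For comparison, take the algorithm of \cite{sv} with minimum probability $0.05$ and parameters as in its Lemma~2. Its fixed-point equation gives $2p_\ell\ge10^{-p_\ell}$, so every transmission probability $p_\ell$ exceeds $1/4$. The age at the fixed point is therefore at least $(4/3)^{N-1}-1$. Table~\ref{tab} compares the three ages.

\begin{table}[htbp]
\caption{Average age of a node}\label{tab}
\centering
\begin{tabular}{c|ccc}
$N$ & Central scheduler & Theorem~\ref{thm:upper} & Fixed point of \cite{sv}\\\hline
$10$ & $4.5$ & $10.5$ & $>12$\\
$20$ & $9.5$ & $38$ & $>235$\\
$50$ & $24.5$ & $220.5$ & $>10^6$\\
$100$ & $49.5$ & $858$ & $>10^{12}$
\end{tabular}
\end{table}

Above the threshold, taking $q=1/3$ and equality in \eqref{eq:feas} gives
\[
2\Psi(\gamma)\le\frac{4\gamma-3}{4\gamma-6}+\frac{2\gamma}{4\gamma-3}.
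\]
The limiting price of stability is thus at most $3.3$ for $c=2N$, and at most $13/6$ for $c=3N$.

\section{Conclusion}
With private acknowledgements and an unknown population, selfish nodes need not suffer exponential age, but for bounded transmission costs they cannot beat $N^2/12$ to leading order. Impersonation is the only obstacle, and energy costs deter it once $c/N$ is large enough, with threshold $3/2$.

Several questions remain. The lower bound uses the absence of public feedback, and the algorithm uses a common clock and an error-free collision channel. The convergence time in Theorem~\ref{thm:upper} is polynomial but far from practical, and we claim no polynomial rate for the plans of Theorem~\ref{thm:phase}. We have also not determined the order of $V_c(N)$ at $\gamma=3/2$.

\appendices

\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}
For $1\le s\le t\le T$, let $\kappa(s,t)$ be the number of nodes that succeed at least once in slots $s,\dots,t$. Let $I_j$ be the number of pairs with $\kappa(s,t)=j$. Let
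\[
h_k(j)=1-\binom{M-j}{k}\Big/\binom Mk
\]
be the probability that $D$ meets a fixed set of $j$ nodes.

The least age in $D$ at time $t$ equals the number of $s\in[t]$ such that no node of $D$ succeeds in $s,\dots,t$. The same holds with $\{\ell\}$ in place of $D$. Hence the sum in the lemma equals
\begin{equation}\label{eq:layers}
\sum_{j=0}^{M}I_j\,\big(h_k(j)-j/M\big).
\end{equation}
The weights $h_k(j)-j/M$ are nonnegative and vanish at $j=0$ and $j=M$. Since $\sum_{j=0}^M\binom{M-j}k=\binom{M+1}{k+1}$, their sum is
\begin{equation}\label{eq:weights}
(M+1)\Big(1-\frac1{k+1}-\frac12\Big)=(M+1)\beta_k .
\end{equation}

It remains to bound $I_j$ for $0<j<M$. Let $f$ count the $t$ with $\kappa(1,t)<M$, and let $f'$ count the $s$ with $\kappa(s,T)<M$. Some node has no success in the first $f$ slots, and some node has none in the last $f'$ slots. Thus $f,f'\le\sqrt{2\Sigma}$.

Extending an interval by one slot raises $\kappa$ by at most one. This gives two families of pairs with $\kappa=j$.
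\begin{itemize}
\item For each $t$ with $\kappa(1,t)=M$, take the largest $s$ with $\kappa(s,t)\ge j$. This $s$ is a successful slot.
\item For each unsuccessful slot $s$ with $\kappa(s,T)=M$, take the smallest $t$ with $\kappa(s,t)\ge j$.
\end{itemize}
The families are disjoint, so $I_j\ge(T-f)+(T-Y-f')$. Substituting in \eqref{eq:layers} and using \eqref{eq:weights} proves the lemma.

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
Let $\ell\in D\subseteq U\subseteq S$, with $|D|=k$ and $|U|=M$. In the population $U'=(U\setminus D)\cup\{\ell\}$, let node $\ell$ deviate as follows. It runs the strategies $\sigma_i$, $i\in D$, with independent coins, and transmits whenever one of them does. It reports a success to $\sigma_i$ exactly when $\sigma_i$ was the only one of them to transmit and the real transmission succeeded.

By induction on $t$, all $M$ strategies receive the same feedback as in the population $U$. In terms of the process for $U$, the deviating node has action $\max_{i\in D}x_i(t)$ and age at most $\min_{i\in D}\Delta_i(t)$.

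Choose $(U,D,\ell)$ uniformly. Then $U'$ is a uniform $(M-k+1)$-subset of $S$, and $\ell$ is uniform in $U'$. Averaging Definition~\ref{def:le} over these finitely many deviations gives
\begin{equation}\label{eq:master}
J^T_M-J^T_{M-k+1}\ge g^T-e^T-o(1),
\end{equation}
where, for the process in $U$,
\begin{align*}
g^T&=\frac1T\sum_{t\le T}\E\big[\Delta_\ell(t)-\min_{i\in D}\Delta_i(t)\big]\ge0,\\
e^T&=\frac1T\sum_{t\le T}\E\big[c_\ell\big(\max_{i\in D}x_i(t)-x_\ell(t)\big)\big]\le\bar c .
\end{align*}
Taking $k=2$ and descending from $M=N$ shows that all $J_M^T$ are bounded along the given horizons.

Let $\mu^T_M(j)$ be the expected fraction of slots with exactly $j$ transmitters, averaged over $U$. Pass to a subsequence along which all $J^T_M$ and $\mu_M^T(j)$ converge, and put $\rho_M=\mu_M(1)$. The expected total age is $O(T)$, so $\E\sqrt\Sigma=o(T)$ by Jensen's inequality. Lemma~\ref{lem:gain} now gives
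\[
g^T\ge(2-\rho_M)(M+1)\beta_k-o(1).
\]
As $\beta_2=1/6$ and $\rho_M\le1$, this proves \eqref{eq:step2}.

Now let all costs equal $c$. Define $q_M$ by
\[
(1-\rho_M)q_M=\sum_{j\ne1}\mu_M(j)\,j/M,
\]
with $q_M=0$ if $\rho_M=1$. We have
\[
e^T\to c\sum_j\mu_M(j)\big(h_k(j)-j/M\big).
\]
For $j=1$, the bracket equals $(k-1)/M$. For the other $j$, it is at most $\phi_k(j/M)+k^2/M$, since $k$ draws with replacement contain a repetition with probability at most $k^2/M$. Concavity of $\phi_k$ and \eqref{eq:master} then give \eqref{eq:stepk}.

Finally, $y$ successes of a node divide the times $0,\dots,T$ into $y+1$ runs, each starting at age $0$. A run of length $d$ has total age $d(d-1)/2$. By convexity, the node's total age is at least
\[
\frac{(T+1)^2}{2(y+1)}-\frac{T+1}2 .
\]
The mean of $y/T$ tends to $\rho_M/M$. By Jensen's inequality, $\rho_M>0$ and the limiting mean age is at least $M/(2\rho_M)-1/2$. The limiting mean transmission rate is at least $(1-\rho_M)q_M$, which proves \eqref{eq:direct}.

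\section{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}
Since $n\ge n_0$, we have $N\le n-1$, $c_\ell\le n$ and $v\le3n$. Also $L\ge n^{28}$. We use three facts.

(F1) The nodes that follow the algorithm draw distinct names, except with probability at most $N^2/n^5\le n^{-3}$.

(F2) The layout of a plan of size at most $n$ uses at most $n^2$ distinct sets. Any $2n$ consecutive slots of it contain a complete period of some schedule, and hence every singleton.

(F3) In this layout, the holder of $D\ne\emptyset$, started at age $0$, always has age at most $2n$. Its total age is $LA_M(D)+O(n^3)$, and it transmits $LR_M(D)+O(n^2)$ times. Indeed, it is in steady state outside the first period of each schedule and the remaining slots. These exceptions and the rounding involve $O(n^2)$ slots.

\subsection{All nodes follow the algorithm}
If the names are distinct, each $\Lambda$ is the set of all names. So $M=N$, the labels are distinct, and Phase~1 flags nobody. If two nodes share a name, both obtain $\Lambda=[n^5]$ and transmit throughout the second half. Then every node is flagged, either because its own $\Lambda$ is $[n^5]$ or because a check fails.

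Consider Phase~2, or the part of Phase~3 after all blackouts have ended. In any $2n$ consecutive slots of such a stretch, node $\ell$ succeeds with conditional probability at least $1/2$. Under the layout, this holds because a singleton slot of $\ell$ fails with probability at most $N\eps\le n^{-3}$. When all nodes transmit with probability $1/n$, it holds because $\ell$ succeeds in each slot with probability at least $1/(en)$, and $e^{-2/e}<1/2$. So if the stretch starts at age $a$, the expected age after $i$ slots is at most
\begin{equation}\label{eq:forget}
a\,2^{-\lfloor i/(2n)\rfloor}+4n .
\end{equation}
In particular, the initial age adds at most $4na$ to the expected total.

The previous epoch had level at least $n-1\ge N$, and ended with such a stretch of at least $(n-1)^{15}$ slots. The elapsed time, and hence the age, is at most $n^{O(n)}$. By \eqref{eq:forget}, the present epoch starts with expected age $O(n)$. Phase~1 therefore contributes $O(n^{20})$ and ends with expected age $O(n^{10})$. This age adds $O(n^{11})$ to Phase~2.

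Now count age in Phase~2 as if it started at $0$. The event of a repeated name contributes at most $n^{-3}\cdot4nL$. With distinct names, the last $r$ singleton slots of $\ell$ all fail with probability at most $n^{-3r}$. The expected age in each slot thus exceeds that of the holder of $\ell$'s label by at most $\sum_{r\ge1}2n\cdot n^{-3r}=O(n^{-2})$. By (F3), Phase~2 contributes at most $LA_N+O(L/n)$. By \eqref{eq:forget}, it ends with expected age $O(n)$.

With distinct names, each test \eqref{eq:test} fails with probability at most $2e^{-P^2/(2L)}=2e^{-n^2/2}$, by Hoeffding's inequality. There are at most $n^3$ tests, so the probability of any flag is $O(n^{-3})$. Let $m^*$ be the length of the longest blackout. By \eqref{eq:forget}, Phase~3 contributes at most
\[
\E\frac{m^*(m^*+1)}2+O(nP)\le B_NL+O(n^{-3}P^2+nP),
\]
which is $B_NL+O(L/n)$. Adding the three phases proves the age bound.

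The transmission count follows from (F1), (F3) and $\eps=n^{-4}$, since Phases~1 and~3 have $O(n^{-2}L)$ slots.

\subsection{Node $\ell$ uses an arbitrary strategy}
Call the other $N-1\ge1$ nodes \emph{honest}. Costs are nonnegative, so discarding an event of probability $O(n^{-3})$ loses only $O(n^{-3}vL)=O(L/n)$ from the claimed bound. By (F1), we may assume that the honest names are distinct.

If some honest node is flagged by the end of Phase~2, then $\ell$ cannot succeed in the first $P$ slots of Phase~3. Its total age is then at least $P^2/2=n^2L/2\ge vL$.

Suppose that no honest node is flagged in Phase~1, and condition on the history up to the end of that phase. Node $\ell$ cannot prevent a collision between honest nodes. Hence every honest $\Lambda$ contains all honest names. These sets are also equal. Otherwise some $b$ belongs to one honest node's set but not to that of an honest node named $\nu$. The two then collide in slot $(\nu,b)$ of the second half, which flags the latter.

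The honest nodes thus use one plan $\Pi_M$ of size at most $n$, and have distinct labels. Let $H$ be the set of their labels, and put $D=[M]\setminus H$, so that $|D|=M-N+1$.

Fix $h\in H$. Let $Z_W$ be the number of slots with set $W$ in which $\ell$ is silent. Given the past and $x_\ell(t)$, the node with label $h$ succeeds in a slot $t$ with set $W$ with probability $\theta_W(1-x_\ell(t))$, where
\[
\theta_W=p_h(W)\!\!\prod_{i\in H\setminus\{h\}}\!\!(1-p_i(W))\ \ge\ \tfrac12\,\eps^{\,j_n+1}.
\]
By the Azuma--Hoeffding inequality, $|Y_W-\theta_WZ_W|\le P$ for all $W$, except with probability at most $2n^2e^{-n^2/2}$. Discard this event. If the node passes \eqref{eq:test}, then
\[
\Big|Z_W-L_W\prod_{i\in D}(1-p_i(W))\Big|\le\frac{2P}{\theta_W}\le4n^{-5}L .
\]
The product is at most $\eps$ if $W$ meets $D$, and at least $1-n\eps$ otherwise. Summing over the at most $n^2$ sets $W$, the action of $\ell$ differs from that of the holder of $D$ in at most $5n^{-3}L$ slots of Phase~2. It remains to treat two cases, with no honest node flagged.

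If $D=\emptyset$, then $\ell$ transmits at most $5n^{-3}L$ times in Phase~2. Its age is below $n^2$ in at most $(5n^{-3}L+1)n^2\le L/2$ of these slots. Its total age is thus at least $n^2L/2\ge vL$.

If $D\neq\emptyset$, let $X$ count the slots of Phase~2 in which some honest node takes its action of probability $\eps$. Given the history at the end of Phase~1, $\E X\le n^{-3}L$. Outside at most $5n^{-3}L+X$ exceptional slots, $\ell$ transmits and succeeds exactly when the holder of $D$ does. Its age is at least the holder's, unless one of the last $2n$ slots was exceptional. So each exceptional slot saves at most $4n^2+c_\ell\le5n^2$.

The honest blackout of length $m=\lfloor\sqrt{2B_ML}\rfloor$ costs $\ell$ at least $m(m+1)/2\ge B_ML-P$. By (F3), the total cost of $\ell$ is therefore at least
\[
\big(B_M+A_M(D)+c_\ell R_M(D)\big)L-O(L/n)-5n^2X .
\]
By \eqref{eq:sp}, the first term is at least $vL$. Taking expectations over all cases completes the proof.

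\section{Proof of Proposition \ref{prop:impl}}\label{app:impl}
An epoch of level $n$ has length $(1+O(n^{-2}))L_n$. If slot $T$ lies in level $n\ge3$, then $T\ge(n-1)L_n$, by the duration of level $n-1$. So the current epoch has $O(T/n)$ slots. Summing Lemma~\ref{lem:epoch} over epochs gives
\[
\limsup_TA^T_\ell\le B_N+A_N,\qquad R_\ell^T\to R_N,
\]
and, for $N\ge2$,
\begin{equation}\label{eq:dev}
\liminf_T\ \inf_\tau J^T_\ell(\tau,\sigma_{-\ell};S)\ge v .
\end{equation}
For $N=1$, divide time into runs as in Appendix~\ref{app:chain}. By the choice of $\Pi_1$, every $d\ge1$ satisfies $d(d-1)/2+c_\ell\ge dv$. Any strategy thus has total cost at least $Tv-c_\ell$, and \eqref{eq:dev} holds again.

Taking $\tau=\sigma_\ell$ in \eqref{eq:dev} shows that $A^T_\ell\to B_N+A_N$. The three limits follow.

If all $j_n=1$, then $L_n=n^{28}$, level $n$ lasts $\Theta(n^{29})$ slots, and $T=\Theta(n^{30})$. The levels below $n_0$ occupy $O(n_0^{30})$ slots and change the totals by $O(n_0^{60})$. The errors in Lemma~\ref{lem:epoch} sum to $O(T/n)$, and the current epoch changes the bounds by $O(n_0T/n)$. Dividing by $T$ gives the stated rate.

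\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $M\ge2$. In steady state under any round-robin order, the ages in each slot are a permutation of $0,\dots,M-1$. For a uniformly random order, each pair of labels has mean absolute age difference $(M+1)/3$. By Carath\'eodory's theorem in dimension $\binom M2$, some mixture of at most $\binom M2+1$ orders has the same time-averaged value for every pair.

Let $\Pi_M$ be this mixture, with $B_M=(M-1)(M-2)/12$. Its size is at most $M^2$, and
\[
A_M=\frac{M-1}2,\qquad R_M=\frac1M,\qquad B_M+A_M=\Gamma(M).
\]

Let $|D|=k$ and $N=M-k+1\ge2$. In a given slot, let $a_1<\dots<a_k$ be the ages of the labels in $D$. The pairwise differences of the $k-1$ distinct integers $a_2,\dots,a_k$ sum to at least $\binom k3$. Hence
\[
\sum_i(a_i-a_1)\le\sum_{i<i'}(a_{i'}-a_i)-\binom k3 .
\]
Dividing by $k$ and averaging over slots and orders gives
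\begin{align*}
A_M-A_M(D)&\le\frac{(k-1)(M+1)}6-\frac{(k-1)(k-2)}6\\
&=\frac{(k-1)(N+2)}6\le\Gamma(M)-\Gamma(N),
\end{align*}
where the last step uses \eqref{eq:Gamma}. Thus $B_M+A_M(D)\ge\Gamma(N)$. Also $R_M(D)=k/(N+k-1)\ge1/N$. So \eqref{eq:sp} holds for every $c_\ell\ge0$. Proposition~\ref{prop:impl} applies with $n_0=O(N^2+c_\ell)$ and gives all the claims.

\section{Proof of Lemma \ref{lem:block}}\label{app:block}
A single label succeeds once in every $Q$ slots, and a set of $k$ labels transmits at rate $k/Q+(1-\rho)h_k(j)$. This gives $F_{M,1}$. Since $h_k(j)-q\ge\phi_k(q)$, it also gives the two terms involving $c$ in the inequality.

For the age, first count only successes in singleton slots. Fix $0<i<M$. Per period, there are $M$ runs of $i$ successive singleton slots. The number of intervals whose singleton slots are exactly a given run is the product of the distances from the run to the neighbouring singleton slots on its two sides. This product is $Q-M+1$ for two of the runs and $1$ for the others.

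So there are $2Q-M=(2-\rho)Q$ intervals per period with exactly $i$ successful labels. For each of them, these labels form a uniform $i$-subset of $[M]$. The computation in \eqref{eq:layers} and \eqref{eq:weights} shows that holding $k$ labels saves exactly $(2-\rho)(M+1)\beta_k$ in average age.

The holder of $D$ has further successes only if $\emptyset\ne W\subseteq D$. This has probability $\pi_k$ and saves at most $Q/2$ more.

\section{Proof of Theorem \ref{thm:phase}}\label{app:phase}
\subsection{Location of the threshold}
We claim that
\begin{equation}\label{eq:inf}
\inf_{k\ge2}\phi_k(q)/\beta_k=2(1-q)\min\{3q,1\}.
\end{equation}
Taking $k=2$ and $k\to\infty$ gives the upper bound. The lower bound follows from
\[
1-(1-q)^{k-1}\ge\frac{k-1}{k+1}\min\{3q,1\}.
\]
At $q=1/3$ this reads $(2/3)^{k-1}\le2/(k+1)$, which holds by induction. It extends to $q<1/3$ by concavity and to $q>1/3$ by monotonicity.

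By \eqref{eq:inf}, $G_k(u,\rho,q)\le0$ for all $k$ if and only if
\begin{equation}\label{eq:nogain}
u(2-\rho)\le2\gamma(1-\rho)(1-q)\min\{3q,1\}.
\end{equation}
The right side of \eqref{eq:inf} has maximum $4/3$, at $q=1/3$. So some $(\rho,q)$ satisfies \eqref{eq:nogain} if and only if $u\le2\gamma/3$.

We have $|G_k|\le1+\gamma$. Since $|\phi_k'|\le k-1$, each $G_k/(k-1)$ is $(1+\gamma)$-Lipschitz in each variable. Hence the minimum defining $\lambda$ is attained, and $\lambda$ is Lipschitz and nonnegative. It vanishes exactly when $u\le2\gamma/3$. Therefore $\Phi(\gamma)>0$ if and only if $\gamma<3/2$.

\subsection{Lower bounds}
For each $N$, choose an equilibrium, a population and horizons such that Lemma~\ref{lem:chain} applies with $J_N\le V_c(N)+1$. Fix $\eta\in(0,1/2)$ and an integer $K\ge2$. By \eqref{eq:stepk}, uniformly in $k\le K$ and $\eta N\le M\le N$,
\begin{equation}\label{eq:scaled}
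J_M-J_{M-k+1}\ge N\,G_k(M/N,\rho_M,q_M)-o(N).
\end{equation}

For each such $M$, some $k\le K$ satisfies
\[
\frac{G_k(M/N,\rho_M,q_M)}{k-1}\ge\lambda(M/N)-\frac{2(1+\gamma)}{K-1}.
\]
Indeed, if the supremum over $k$ is not attained at some $k\le K$, it is at most $(1+\gamma)/K$, and then $k=K$ works. Start at $M=N$, and move to $M-k+1$ for such a $k$ until $M<\eta N$. Adding \eqref{eq:scaled} along the way produces a Riemann sum of mesh at most $K/N$, so
\[
\frac{J_N}{N^2}\ge\int_\eta^1\lambda(u)\,du-\frac{2(1+\gamma)}{K-1}-o(1).
\]
Letting $\eta\to0$ and $K\to\infty$ gives $\liminf V_c(N)/N^2\ge\Phi(\gamma)$.

Next, suppose that $z=\liminf V_c(N)/N$ is finite, and restrict to a subsequence that attains it. Start at $M=N$, and move to $M-k+1$ as long as some $k\le K$ has $G_k(M/N,\rho_M,q_M)\ge\eta$. For large $N$, each move lowers $J_M$ by at least $\eta N/2$. The process thus stops after $O(1)$ moves, at some $M=N-O(1)$ with $J_M\le J_N$.

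By \eqref{eq:direct}, any limit point $(\rho,q)$ of these $(\rho_M,q_M)$ satisfies
\[
\frac1{2\rho}+\gamma(1-\rho)q\le z,\qquad \max_{2\le k\le K}G_k(1,\rho,q)\le\eta .
\]
Let $\eta\to0$ and $K\to\infty$, and take a further limit point. It satisfies the first inequality, and also \eqref{eq:nogain} with $u=1$. These force $0<\rho<1$ and $q>0$. Replacing $q$ by $\min\{q,1/3\}$ preserves both and gives \eqref{eq:feas}. Hence
\[
\frac{4\gamma}3\ge\frac{2-\rho}{1-\rho}>2 .
\]
So $\gamma>3/2$ and $z\ge\Psi(\gamma)$. In particular, $V_c(N)/N\to\infty$ at $\gamma=3/2$.

\subsection{Upper bounds}
It suffices to find block plans and numbers $v_M$, for $2\le M\le N$, such that
\begin{equation}\label{eq:pot}
v_M\ge F_{M,1},\qquad v_M-v_{M-k+1}\ge F_{M,1}-F_{M,k}
\end{equation}
for $2\le k<M$. Indeed, put $B_M=v_M-F_{M,1}$. For $M>N$, use the block plan $(M,M,0)$, and choose $v_M$ recursively large enough for \eqref{eq:pot}. Then \eqref{eq:sp} holds for every population size at least $2$, and Proposition~\ref{prop:impl} gives $V_c(N)\le v_N$. Fix $\eta\in(0,1/2)$, and let $N$ be large.

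\emph{The quadratic bound.} For $M<\eta N$, use the block plan $(M,M,0)$. For $M\ge\eta N$, take a minimizer in the definition of $\lambda(M/N)$, and raise each coordinate to at least $\eta$. Call the result $(\rho,q)$, and use $Q=\lceil M/\rho\rceil$ and $j=\lceil qM\rceil$. All these plans have $F_{M,1}\le CN$, where $C=1/\eta+\gamma+1$. Put
\[
v_M=CN+N\sum_{i=1}^M\big(\lambda(i/N)+(2\gamma+3)\eta\big).
\]
The first part of \eqref{eq:pot} is immediate. For the second, there are three cases.
\begin{itemize}
\item If $k>1+C/\eta$, then $v_M-v_{M-k+1}\ge CN\ge F_{M,1}$.
\item If $M<\eta N$, Lemma~\ref{lem:block} bounds $F_{M,1}-F_{M,k}$ by $(k-1)(M+1)/6\le(k-1)\eta N$.
\item Otherwise $k$ is bounded and $j\ge\eta^2N>k$, so $\pi_k=0$. By Lemma~\ref{lem:block} and the Lipschitz bound, $F_{M,1}-F_{M,k}$ is at most
\[
(k-1)N\big(\lambda(M/N)+(2\gamma+2)\eta+o(1)\big),
\]
uniformly in $M$. For large $N$, this is at most $v_M-v_{M-k+1}$.
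\end{itemize}
Thus $\limsup V_c(N)/N^2\le\Phi(\gamma)+(2\gamma+3)\eta$. Let $\eta\to0$.

\emph{The linear bound.} Let $\gamma>3/2$. Then \eqref{eq:feas} holds for $q=1/3$ and small $\rho$, so $\Psi(\gamma)<\infty$. Fix an admissible $(\rho,q)$ that satisfies \eqref{eq:feas} strictly. Such points approach the infimum, because decreasing $\rho$ makes the constraint strict. Put
\[
v_M=\frac{(1+\eta)M}{2\rho}+c\big((1-\rho)q+2\eta\big),
\]
and let $M_0$ be a large constant depending on $\gamma,\rho,q,\eta$.

For $M_0\le M\le N$, use $Q=\lceil M/\rho\rceil$ and $j=\lceil qM\rceil\ge2$. Lemma~\ref{lem:block} gives $F_{M,1}\le v_M$. The pair $(M/Q,j/M)$ is close to $(\rho,q)$, and $M+1\le N+1$. So by strictness and \eqref{eq:inf}, the first two terms of the inequality in Lemma~\ref{lem:block} have a nonpositive sum for every $k$. Since $j\ge2$, we have $\pi_k\le(k-1)/(M-1)$. Therefore
\[
F_{M,1}-F_{M,k}\le\frac{(k-1)Q}{2(M-1)}\le\frac{(k-1)(1+\eta)}{2\rho},
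\]
and the right side equals $v_M-v_{M-k+1}$.

For $M<M_0$, use $Q=\lceil\sqrt N\rceil$ and $j=0$. Then $F_{M,1}=O(\sqrt N)\le v_M$, and
\[
F_{M,1}-F_{M,k}\le(k-1)\Big(\frac{M+1}3-\frac cQ\Big)\le0 .
\]
So \eqref{eq:pot} holds. Letting $\eta\to0$ and optimizing over $(\rho,q)$ gives $\limsup V_c(N)/N\le\Psi(\gamma)$.

The social optimum is $N/2+O(1)$, so the three statements about $PoS$ follow from these bounds.

Finally, \eqref{eq:feas} implies $\gamma(1-\rho)q\ge1/6$, so $\Psi(\gamma)\ge1/2+1/6=2/3$. For large $\gamma$, take $q=\gamma^{-1/2}$ and choose $\rho$ to give equality in \eqref{eq:feas}. Then $\rho\to1$ and $\gamma(1-\rho)q\to1/6$. Hence $2\Psi(\gamma)\to4/3$.

\end{document}
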